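\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{innerinformal}{Theorem}
\newenvironment{informal}[1]
 {\renewcommand\theinnerinformal{#1}\innerinformal[Informal]}{\endinnerinformal}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Risk}{\mathrm{R}}
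\newcommand{\vc}{\mathrm{vc}}
\newcommand{\im}{\mathrm{im}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\MAJ}{\mathrm{MAJ}}
\DeclareMathOperator*{\Ex}{\mathbb{E}}

\title{Adversarially Robust Learning\\ Can Require Exponentially Larger Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how large a model is needed for robust generalization when the target class already contains a perfectly robust predictor. Measuring a learner by the VC dimension of its possible outputs, we show that the worst-case answer for target classes of VC dimension $d$ is $2^{d\pm O(\log d)}$, even with unlimited data and computation. Below this threshold, with $u$ perturbations per example, a model that is $\kappa$ times larger divides the $\log u$ overhead in sample complexity by $\kappa$, and this is tight up to powers of $\log\kappa$. For constant-depth neural networks, overparameterization by a factor of the input dimension is sufficient and in the worst case necessary, up to logarithmic factors.
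\end{abstract}

\section{Introduction}

A test-time adversary is a map $\calU:\calX\to2^{\calX}$ that may show the predictor any point of $\calU(x)$ in place of $x$. The \emph{robust risk} of a predictor $f$ under a distribution $\calD$ is the probability that the adversary can force a mistake:
\begin{equation}
\Risk_\calU(f;\calD)=\Pr_{(x,y)\sim\calD}\left[\exists z\in\calU(x):\ f(z)\neq y\right].
\end{equation}
Experiments indicate that small robust risk calls for much larger models than small ordinary risk does \citep{madry}. One explanation is that small models cannot \emph{represent} a robust predictor. Suppose that this explanation is ruled out: we know a class $\calC$ of small VC dimension, and some concept in $\calC$ has robust risk zero. Without an adversary, $\calC$ itself would be an adequate model to train. With an adversary it may not be, since robust learning can require outputs outside $\calC$ \citep{mhs19}. This leaves open whether a slightly larger model is always enough.
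\begin{center}
\textit{How much larger than the target class must a model be in order to generalize robustly?}
\end{center}

To make the question precise we borrow from the reduction of robust to non-robust learning of \citet{mhs20}. That work measures a learner $\calB$ by the VC dimension $\vc(\calB)$ of the set of predictors it can return. We call this number its \emph{capacity}. The reduction boosts over the set of all perturbations of the sample, and then shortens the resulting majority vote so that the capacity stays bounded. There, bounded capacity is a step towards a sample complexity bound. Here it is the resource that we want to minimize. We use the boosting argument to analyze short votes, and we prove that no learner of any kind does much better than such votes.

\medskip\noindent\textbf{Related Work}\quad
Most explanations of the need for large robust models concern representation: no small model is a robust classifier \citep{nakkiran,li22}, or no small model can robustly fit arbitrary labels \citep{gao}. The \emph{law of robustness} \citep{bln,bs} is of this kind. It states that fitting noisy labels smoothly takes more parameters than merely fitting them, by a factor of the input dimension. \citet[Section 1.1]{bs} point out that their argument needs the noise, and suggest that a noise-free law might hold for reasons that go beyond representation. They also leave open the relation to robust generalization, which \citet{more} have since studied. \citet{garg} show that computational limits can force larger models. In our setting there is no noise, a small robust model exists, and computation is free.

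In robust PAC learning, every class with VC dimension $d$ and dual VC dimension $d^*$ is learnable by a majority vote of $O(d^*)$ concepts \citep{mhs19}. \citet{m26} and \citet{hs26} recently showed that bagging achieves the optimal sample size $O(d/\eps)$, and the latter suggest viewing bagging as a form of overparameterization. A vote of $O(d^*)$ concepts has capacity $O(dd^*\log d^*)$, and $d^*$ may be exponential in $d$. At the other extreme, a single concept suffices given $\tilde O(d\log|\calU|/\eps)$ examples \citep{akm}.

The closest lower bound is that of \citet{m26}: a learner that sees the class only through a robust ERM oracle needs $\Omega(d^*)$ oracle calls. This does not bound capacity. Indeed, on the hard distributions of that proof, a learner that knows the class can use one fixed predictor. Lower bounds on capacity are known for learning \emph{partial} concept classes \citep{ahhm}, and \citet{chase} found an exponential growth in VC dimension when a class is embedded in an extremal class. For robust learning of VC classes, we know of no earlier result that excludes capacity $O(d)$.

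\medskip\noindent\textbf{Main Results}\quad
Our main result is that the exponential capacity of the known learners is necessary. It applies to learners that know $\calC$ and $\calU$ and whose outputs have any form.

\begin{informal}{\ref{thm:lower}}
For every $d\ge2$ there are a class of VC dimension at most $d$ and an adversary for which no learner of capacity at most $2^d/(4d+8)$ guarantees expected robust risk below $1/2$, at any sample size.
\end{informal}

Risk $1/2$ is achieved by a random constant predictor, and capacity $O(d^22^d)$ always suffices for learning. In terms of both dimensions, we show that the upper bound $O(dd^*\log d^*)$ is optimal up to a factor $O(\log^2d^*)$.

When the number of perturbations is bounded, data can substitute for capacity. We determine the rate of exchange with new upper and lower bounds.

\begin{informal}{\ref{thm:tradeoff}}
Below the exponential threshold, the worst-case sample complexity of robust learning with capacity $\kappa d$ is $\frac d\eps\big(1+\frac{\log|\calU|}{\kappa}\big)$, up to powers of $\log\kappa$.
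\end{informal}

In Section~\ref{sec:networks} we obtain a noise-free law for neural networks, in which the overparameterization factor is again the input dimension.

\begin{informal}{\ref{thm:networks}}
Constant-depth networks with $n$ inputs and $W$ parameters can be robustly learned, against any adversary, by constant-depth networks with $\tilde O(nW)$ parameters. In the worst case $\tilde\Omega(nW)$ parameters are needed.
\end{informal}

These results concern the distribution-free model with general adversaries. The adversary in our lower bounds is not a norm ball, and we make no claim about the Lipschitz formulation of \citet{bs}.

\section{Preliminaries}

Let $\calY=\{\pm1\}$, $\bbN=\{1,2,\dots\}$ and $[n]=\{1,\dots,n\}$. Logarithms are in base two, and asymptotic notation hides only universal constants. Perturbation sets are nonempty, and $|\calU|=\sup_x|\calU(x)|$. The \emph{inflation} of a sample $S$ is the set $S_\calU=\{(z,y):(x,y)\in S,\ z\in\calU(x)\}$. A distribution is \emph{robustly realizable} by $\calC\subseteq\calY^\calX$ if some $c\in\calC$ has robust risk zero, and a sample $S$ is robustly realizable if some $c\in\calC$ is correct on all of $S_\calU$. For uncountable $\calX$ we make the usual measurability assumptions. The lower bounds use only finitely supported distributions.

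\begin{definition}[VC and dual VC dimension]
The VC dimension $\vc(\calC)$ is the largest number of points on which $\calC$ realizes all sign patterns. The dual VC dimension $\vc^*(\calC)$ is the largest $k$ for which there are $c_1,\dots,c_k\in\calC$ with $\{(c_1(x),\dots,c_k(x)):x\in\calX\}=\calY^k$.
\end{definition}

If $\vc(\calC)=d\ge1$, then $\vc^*(\calC)<2^{d+1}$ \citep{assouad}. By the Sauer--Shelah lemma, $\calC$ realizes at most $(eN/d)^d$ patterns on any set of at most $N$ points, for $N\ge d$. It follows that for odd $k\ge3$, the majority votes of $k$ concepts form a class of VC dimension $O(dk\log k)$ \citep[see][]{blumer}.

\begin{definition}[Robust learning]
A learner $\calB$ is a possibly randomized map from samples to $\calY^\calX$. It may depend on $\calC$ and $\calU$. Its worst-case risk on $m$ examples is
\[
\eps_m(\calB)=\sup_{\calD}\ \Ex_{S\sim\calD^m,\ \calB}\big[\Risk_\calU(\calB(S);\calD)\big],
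\]
where $\calD$ ranges over robustly realizable distributions. It \emph{robustly learns} $\calC$ if $\eps_m(\calB)\to0$.
\end{definition}

\begin{definition}[Capacity; \citealp{mhs20}]
Let $\im(\calB)$ be the set of predictors that $\calB$ can return, over all samples and all outcomes of its randomness. The capacity of $\calB$ is $\vc(\calB)=\vc(\im(\calB))$.
\end{definition}

Thus any training procedure for a model class $\calF$ has capacity at most $\vc(\calF)$. We use expected risk for convenience. Confidence $1-\delta$ can be obtained by selecting among $O(\log(1/\delta))$ independent runs on held-out data, which does not enlarge the image.

\section{Learning with a Capacity Budget}
\label{sec:budget}

We begin with what a vote of $k$ concepts can achieve, where $k$ may be far smaller than both $\vc^*(\calC)$ and $\log|\calU|$. Algorithm~\ref{alg:vote} is the binomial bagging of \citet{hs26}, stopped after $k$ draws. It uses a deterministic non-robust ERM $\calA$, which maps a labeled set to a concept in $\calC$, and to a consistent one whenever possible.

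\begin{algorithm}[ht]
\caption{A Short Vote over Inflated Subsamples}\label{alg:vote}
\DontPrintSemicolon
\KwIn{A sample $S=((x_i,y_i))_{i\in[m]}$, an odd integer $k\ge3$, an ERM $\calA$ for $\calC$.}
\For{$t=1,\dots,k$}{
Draw a uniformly random subset $J\subseteq[m]$, and let $S_J=\{(x_i,y_i):i\in J\}$.\;
Let $h_t=\calA((S_J)_\calU)$.\;
}
\KwOut{$\MAJ(h_1,\dots,h_k)$.}
\end{algorithm}

\begin{theorem}
\label{thm:upper}
Let $\calC$ have VC dimension $d\ge1$ and dual VC dimension at most $d^*$, where $d^*\ge2$.
\begin{enumerate}
\item If $|\calU|\le u<\infty$, then for every odd $k\ge3$, Algorithm~\ref{alg:vote} has capacity $O(dk\log k)$ and
\[
\eps_m=O\left(\frac dm\left(1+\frac{\log u}{k}\right)\right).
\]
\item For every adversary, there is a learner with $\eps_m=O(d/m)$ that returns a majority vote of $O(d^*)$ concepts. Its capacity is $O(dd^*\log d^*)$.
\end{enumerate}
\end{theorem}

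The second part is due to \citet{m26}; see also \citet{hs26}. We include its short proof because our lower bound is measured against it. Taking $d^*=2^{d+1}$ gives capacity $O(d^22^d)$.

For the first part, we run the analysis of boosting on the inflation of the \emph{test} example. The learner never computes the boosting weights. With a large enough step size, $k$ rounds cover all $u$ perturbations, provided a random voter is usually correct on any fixed set of about $u^{4/k}$ of them.

\begin{lemma}
\label{lem:boost}
Let $Z$ be a nonempty set of at most $u$ labeled points, let $k\ge3$ be odd, and let $v=\lceil16u^{4/k}\rceil$. Let $\pi$ be a distribution over predictors such that, for every $V\subseteq Z$ with $|V|\le v$, a draw from $\pi$ errs somewhere on $V$ with probability at most $q$. Then the majority vote of $k$ independent draws from $\pi$ errs somewhere on $Z$ with probability at most $128q^2$.
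\end{lemma}

\begin{proof}
Let $h_1,\dots,h_k$ be the draws. For $z\in Z$, let $e_t(z)$ be the number of $h_1,\dots,h_t$ that err on $z$. Put $\Psi_t=\sum_{z\in Z}v^{e_t(z)}$ and $\mu_t(z)=v^{e_{t-1}(z)}/\Psi_{t-1}$. Call round $t$ \emph{bad} if the error of $h_t$ under $\mu_t$ satisfies $\err_{\mu_t}(h_t)>1/v$. Let $\beta$ be the number of bad rounds.

A predictor with error above $1/v$ errs on $v$ independent draws from $\mu_t$ with probability at least $1-(1-1/v)^v\ge1/2$. So, given the earlier rounds, round $t$ is bad with probability at most $2q$. Hence $\Ex[\beta(\beta-1)]\le4k^2q^2$.

We have $\Psi_t=\Psi_{t-1}(1+(v-1)\err_{\mu_t}(h_t))$. The multiplier is at most $v$ in a bad round and at most $2$ otherwise, so
\[
\Psi_k\le u2^kv^\beta\le v^{k/4+\beta}.
\]
If the majority errs on $Z$, then $\Psi_k\ge v^{(k+1)/2}$, and therefore $\beta\ge(k+2)/4>1$. In that case $\beta(\beta-1)\ge\beta^2/2\ge k^2/32$. Markov's inequality finishes the proof.
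\end{proof}

The next lemma supplies the hypothesis of Lemma~\ref{lem:boost} at a cost logarithmic in $v$. Its proof, in Appendix~\ref{sec:appendix}, adapts the counting argument that \citet{hs26} give for $v=1$. The use of second moments follows \citet{ahlz}.

\begin{lemma}
\label{lem:loo}
Let $S=((x_i,y_i))_{i\in[n]}$ be robustly realizable by a class $\calC$ of VC dimension $d\ge1$. For each $J\subseteq[n]$ let $h_J\in\calC$ be correct on $(S_J)_\calU$. For an integer $v\ge1$ define
\[
q_i=\max_{V\subseteq\calU(x_i),\ |V|\le v}\ \Pr_{J}\left[\exists z\in V:\ h_J(z)\ne y_i\right],
\]
where $J$ is a uniformly random subset of $[n]\setminus\{i\}$. Then $\sum_{i=1}^nq_i^2=O(d\log(2v))$.
\end{lemma}

For the second part we need the following consequence of uniform convergence for the dual class.

\begin{lemma}[\citealp{my}]
\label{lem:sparse}
If $\vc^*(\calC)\le d^*$, there is an odd $k=O(d^*)$ with the following property. For every finitely supported distribution $\pi$ on $\calC$ there are $h_1,\dots,h_k\in\calC$ such that, at every $x\in\calX$, the fraction of $t$ with $h_t(x)=+1$ is within $1/4$ of $\Pr_{h\sim\pi}[h(x)=+1]$.
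\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The capacity bounds follow from the form of the outputs. To bound the risk, draw $S\sim\calD^{m+1}$, which is robustly realizable almost surely. By exchangeability, the expected robust risk is $\Ex[\sum_ip_i]/(m+1)$. Here $p_i$ is the probability, given $S$, that the learner trained without example $i$ errs somewhere on $\calU(x_i)$.

For the first part, let $h_J=\calA((S_J)_\calU)$ and $v=\lceil16u^{4/k}\rceil$. Lemma~\ref{lem:boost}, applied to $Z=\calU(x_i)\times\{y_i\}$, gives $p_i\le128q_i^2$. By Lemma~\ref{lem:loo}, $\sum_ip_i=O(d\log(2v))=O(d(1+k^{-1}\log u))$.

For the second part, fix a rule that assigns a robustly correct concept to each robustly realizable set of examples. The learner lets $\pi$ be the law of this concept for a uniformly random subsample, and returns the vote given by Lemma~\ref{lem:sparse}. If the vote trained without example $i$ errs on $\calU(x_i)$, then $q_i\ge1/4$ for $v=1$. Thus $p_i\le16q_i^2$, and $\sum_ip_i=O(d)$.
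\end{proof}

\subsection{A Lower Bound on the Capacity}

Could some other family of predictors, tailored to $\calC$ and $\calU$, be much smaller than the family of votes? We show that it cannot. In our hard class, an instance is a union of intervals, and a concept tests whether that union contains a given number.

Fix $s,r\in\bbN$. For $V\subseteq\bbR$, let $\calW(V)$ consist of the sets $w=\{w_1<\dots<w_{2t}\}\subseteq V$ with $0\le t\le r$. Write
\[
I(w)=[w_1,w_2]\cup\dots\cup[w_{2t-1},w_{2t}],
\qquad
\chi_w(a)=\begin{cases}+1&a\in I(w),\\-1&a\notin I(w).\end{cases}
\]
An instance is a triple $(\ell,w,\tau)\in\calX=[s]\times\calW(\bbN)\times\{0,1,2,\dots\}$. We call $\ell$ its \emph{block} and $\tau$ its \emph{tag}. The class $\calC_{s,r}$ consists of the concepts
\[
c_\theta(\ell,w,\tau)=\chi_w(\theta_\ell),\qquad\theta\in\bbN^s.
\]

\begin{theorem}
\label{thm:lower}
For all $s,r\in\bbN$ there is an adversary, with every $\calU(x)$ finite and containing $x$, such that every learner $\calB$ for $\calC_{s,r}$ with $\vc(\calB)\le sr/4$ has $\eps_m(\calB)\ge1/4$ for all $m$. If $s=1$, then $\eps_m(\calB)\ge1/2$ for all $m$. In particular:
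\begin{enumerate}
\item For every $d\ge2$ there are a class of VC dimension at most $d$ and an adversary for which $\vc(\calB)\le2^d/(4d+8)$ implies $\eps_m(\calB)\ge1/2$ for all $m$.
\item If $r\ge2$ and $s\le2^r$, then robustly learning $\calC_{s,r}$ requires capacity $\Omega(dd^*/\log d^*)$, where $d$ and $d^*$ are its VC and dual VC dimensions.
\end{enumerate}
\end{theorem}

The proof has a statistical half and a combinatorial half. We arrange that the sample leaves many candidates for the target. The learner must then agree with the candidates on every instance on which they are almost unanimous. We show that no class of small VC dimension can do this for all sets of candidates. First we record the dimensions of the class, which are computed in Appendix~\ref{sec:appendix}.

\begin{lemma}
\label{lem:dims}
If $\nu\in\bbN$ and $r\le2^\nu/(\nu+2)$, then $\vc(\calC_{s,r})\le s\nu$. In particular, $\vc(\calC_{s,r})=O(s\log(2r))$. Also, $r\le\vc^*(\calC_{s,r})=O(r+\log s)$.
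\end{lemma}

Put $K=4r^2$. Let $G\subset\bbN$ be a finite set of candidates. A predictor $f$ is \emph{faithful to $G$ on block $\ell$} if, for all $w\in\calW(G)$ and $y\in\calY$,
\begin{equation}
\label{eq:faithful}
|\{a\in G:\chi_w(a)\ne y\}|\le K\quad\Longrightarrow\quad f(\ell,w,0)=y.
\end{equation}
Only instances with endpoints in $G$ are constrained, which will keep the perturbation sets small. The next lemma is the core of the lower bound. Its first step is a standard use of Ramsey's theorem, which was applied to learning lower bounds by, among others, \citet{almm}.

\begin{lemma}
\label{lem:ramsey}
Let $M>2K$ be an integer, and let $\calF\subseteq\calY^\calX$ have $\vc(\calF)\le sr/4$. There are sets $G_1,\dots,G_s\subset\bbN$ of size $M$ such that every $f\in\calF$ is faithful to $G_\ell$ on block $\ell$ for fewer than $s/2$ values of $\ell$.
\end{lemma}

\begin{proof}
Let $N=sM$, and split $[N]$ into consecutive intervals $B_1,\dots,B_s$ of $M$ integers each. A set $g=\{g_1<\dots<g_N\}\subset\bbN$ defines the sets $G_\ell=\{g_j:j\in B_\ell\}$. Suppose the lemma is false. Then for every such $g$ we can choose $f_g\in\calF$ that is faithful to $G_\ell$ on block $\ell$ for at least $s/2$ values of $\ell$.

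\smallskip\noindent\textbf{Only the order matters.}
Say that $(g,w)$ and $(g',w')$ have the same \emph{order type} if an increasing bijection $g\cup w\to g'\cup w'$ maps $g$ onto $g'$ and $w$ onto $w'$. For $T\subset\bbN$ of size $N+2r$, let $\iota_T:[N+2r]\to T$ be its increasing enumeration. Color $T$ by the table of values
\[
f_{\iota_T(g)}(\ell,\iota_T(w),0),\qquad
\ell\in[s],\quad g\subseteq[N+2r],\ |g|=N,\quad w\in\calW([N+2r]).
\]
There are finitely many colors. By the theorem of \citet{ramsey}, there is an infinite $H\subseteq\bbN$ all of whose subsets of size $N+2r$ have the same color. For $g,w\subset H$ we can pad $g\cup w$ to size $N+2r$ with larger elements of $H$. It follows that $f_g(\ell,w,0)$ depends only on $\ell$ and the order type of $(g,w)$. Denote this value by $\Phi_\ell(g,w)$. Every order type occurs in $H$, so this defines $\Phi_\ell(g,w)$ for all $g\subset\bbR$ of size $N$ and all $w\in\calW(\bbR)$. Let $\phi_\ell(w)=\Phi_\ell([N],w)$. We use two properties.

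\begin{enumerate}
\item[(a)] The functions $(\ell,w)\mapsto\Phi_\ell(g,w)$, as $g$ varies, form a class of VC dimension at most $sr/4$. Indeed, a shattered set and the functions that shatter it involve finitely many reals. An increasing injection of those reals into $H$ gives a set of the same size shattered by $\calF$.
\item[(b)] There is $\Lambda\subseteq[s]$ with $|\Lambda|\ge s/2$ such that, for $\ell\in\Lambda$ and $w\in\calW(B_\ell)$, we have $\phi_\ell(w)=y$ whenever $\chi_w$ equals $y$ on all but at most $K$ elements of $B_\ell$. To see this, take any $g\subset H$ and transfer the faithfulness of $f_g$ along $j\mapsto g_j$.
\end{enumerate}

\noindent\textbf{Few candidates influence the prediction.}
A \emph{switch} is a tuple $(\ell,w,j,\sigma)$, with $w\in\calW(\bbR)$, $j\in w\cap[N]$ and $\sigma\in\{\pm1\}$, such that replacing the element $j$ of $w$ by $j+\sigma\eta$ changes $\phi_\ell(w)$. Here $\eta>0$ is sufficiently small, so the resulting order type does not depend on it. The \emph{support} of the switch is $w\cap[N]$, a nonempty set of at most $2r$ elements.

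We claim that a family of switches with pairwise disjoint supports has at most $sr/4$ members. Let $(\ell^i,w^i,j^i,\sigma^i)$, $i\in[t]$, be such a family. For $E\subseteq[t]$, form $g^E$ from $[N]$ by replacing $j^i$ with $j^i-\sigma^i\eta$ for each $i\in E$. Consider the order type of $(g^E,w^i)$ for small $\eta$. If $i'\ne i$, then $j^{i'}\notin w^i$, so moving $j^{i'}$ has no effect. Moving $j^i$ in $[N]$ by $-\sigma^i\eta$ has the same effect as moving it in $w^i$ by $\sigma^i\eta$. Therefore
\[
\Phi_{\ell^i}(g^E,w^i)\ne\phi_{\ell^i}(w^i)\quad\Longleftrightarrow\quad i\in E.
\]
So the $t$ points $(\ell^i,w^i)$ are shattered, and the claim follows from (a).

Let $P$ be the set of $j\in[N]$ such that $\{j\}$ is the support of a switch. Let $Q$ be the union of the supports in a maximal family of switches with disjoint supports. By the claim,
\begin{equation}
\label{eq:PQ}
|P|\le sr/4,\qquad|Q|\le sr^2/2.
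\end{equation}
By maximality, the support of every switch meets $Q$. In particular $P\subseteq Q$.

\smallskip\noindent\textbf{Endpoints can slide.}
Let $w,w'\in\calW(\bbR)$ have the same size and be disjoint from $Q$. Suppose that for every $i$, no element of $P$ lies between $w_i$ and $w'_i$. We claim that
\begin{equation}
\label{eq:slide}
\phi_\ell(w)=\phi_\ell(w')\qquad\text{for all }\ell\in[s].
\end{equation}
First move the elements of $w\cap[N]$ slightly off the integers, one at a time. None of these moves is a switch, because the support would avoid $Q$. So $\phi_\ell(w)$ is unchanged. Do the same for $w'$. Since $P\subseteq Q$, small moves preserve the condition on $P$. We may therefore assume that $w$ and $w'$ are disjoint from $[N]$.

Let $w''_i=\min(w_i,w'_i)$, which is strictly increasing in $i$. Slide $w_1$ down to $w''_1$, then $w_2$ down to $w''_2$, and so on. The elements stay strictly ordered throughout. The order type changes only when the moving element reaches or leaves some $j\in[N]$. When it is at $j$, it is the only element in $[N]$. Since $j\notin P$, the value of $\phi_\ell$ is the same just before, at, and just after $j$. Hence $\phi_\ell(w)=\phi_\ell(w'')$. The same argument applies to $w'$, which proves \eqref{eq:slide}.

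\smallskip\noindent\textbf{Two instances that cannot be told apart.}
By \eqref{eq:PQ}, fewer than $s/4$ values of $\ell$ have $|P\cap B_\ell|>r$, and fewer than $s/4$ have $|Q\cap B_\ell|>2r^2$. Fix $\ell\in\Lambda$ with neither property. Let $\Gamma=B_\ell\setminus Q$, which has at least two elements. A \emph{gap} is a closed interval between consecutive elements of $\Gamma$. Mark every gap that contains an element of $P$, and if there is none, mark the first gap. At most $r$ gaps are marked. Their union is $I(w^-)$ for some
\[
w^-=\{a_1<b_1<\dots<a_t<b_t\}\subseteq\Gamma,\qquad1\le t\le r.
\]
This union contains at most $2r$ elements of $\Gamma$, and so at most $2r+2r^2\le K$ elements of $B_\ell$. By (b), $\phi_\ell(w^-)=-1$.

Now stretch the intervals. Replace $a_1$ by $\min\Gamma$ and $b_t$ by $\max\Gamma$. For $i<t$, replace $b_i$ by the largest element of $\Gamma$ smaller than $a_{i+1}$. The resulting set $w^+\subseteq\Gamma$ has $2t$ elements, and $I(w^+)\supseteq\Gamma$. Thus $I(w^+)$ misses at most $2r^2\le K$ elements of $B_\ell$, and (b) gives $\phi_\ell(w^+)=+1$. But each endpoint moved only across unmarked gaps, which contain no element of $P$. This contradicts \eqref{eq:slide}.
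\end{proof}

We now define the adversary. As in the lower bound of \citet{mhs20}, we reserve an instance for each perturbation set that we may want to use. Let $M\ge3$ be an integer or $\infty$. Consider tuples $(\ell,y,G,A)$ with $\ell\in[s]$, $y\in\calY$ and $A\subseteq G\subset\bbN$, where $G$ is finite and $2\le|G|\le M$. Give each tuple its own tag $\tau\ge1$, and define
\[
x(\ell,y,G,A)=\begin{cases}(\ell,\{\min G,\max G\},\tau)&y=+1,\\(\ell,\emptyset,\tau)&y=-1.\end{cases}
\]
For $x=x(\ell,y,G,A)$, let
\[
\calU_M(x)=\{x\}\cup\{(\ell,w,0):\ w\in\calW(G),\ \chi_w(a)=y\text{ for all }a\in A\}.
\]
For every other instance let $\calU_M(x)=\{x\}$. If $\theta_\ell\in A$, then $c_\theta$ equals $y$ on all of $\calU_M(x(\ell,y,G,A))$. Every perturbation set is finite, and for finite $M$,
\begin{equation}
\label{eq:size}
|\calU_M|\le2+\sum_{t=1}^r\binom M{2t}\le M^{2r}.
\end{equation}
In the hard distributions, each example rules out a random set of candidates other than the target. \citet{m26} hides the target in the same way.

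\begin{lemma}
\label{lem:stat}
Let $M>2K$ and $t\ge0$ be integers, let $p\in(0,1]$ and $\rho\in(0,1)$, and let the adversary be $\calU_M$ or $\calU_\infty$. Every learner $\calB$ for $\calC_{s,r}$ with $\vc(\calB)\le sr/4$ satisfies
\[
\eps_m(\calB)\ \ge\ \frac p2(1-\rho)^K\left(\frac{\lfloor s/2\rfloor+1}{s}-\frac{pm}{s(t+1)}-\frac K{M\rho^t}\right).
\]
\end{lemma}

\begin{proof}
Take $G_1,\dots,G_s$ from Lemma~\ref{lem:ramsey} for $\calF=\im(\calB)$. For $\theta\in G_1\times\dots\times G_s$, define $\calD_\theta$ as follows. With probability $1-p$, output $((1,\emptyset,0),-1)$. Otherwise, draw $\ell\in[s]$ and $y\in\calY$ uniformly and independently. Let $A$ contain $\theta_\ell$, and each other element of $G_\ell$ independently with probability $\rho$. Output $(x(\ell,y,G_\ell,A),y)$. The concept $c_\theta$ has robust risk zero under $\calD_\theta$.

Draw $\theta$ uniformly, draw $S\sim\calD_\theta^m$, and let $f=\calB(S)$. There are at least $\lfloor s/2\rfloor+1$ blocks $\ell$ on which $f$ is not faithful to $G_\ell$. For each of them, choose a pair $(w^\ell,y^\ell)$ that violates \eqref{eq:faithful}, by a rule depending only on $f$. Let $X_\ell=\{a\in G_\ell:\chi_{w^\ell}(a)\ne y^\ell\}$, so that $|X_\ell|\le K$. On the other blocks let $X_\ell=\emptyset$.

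Suppose $f$ is not faithful on block $\ell$. A test example with block $\ell$, label $y^\ell$ and $A\cap X_\ell=\emptyset$ can be perturbed to $(\ell,w^\ell,0)$, where $f$ errs. If $\theta_\ell\notin X_\ell$, such examples have probability at least $\frac p{2s}(1-\rho)^K$. These events are disjoint for different blocks, so
\begin{equation}
\label{eq:risk}
\Risk_\calU(f;\calD_\theta)\ge\frac p{2s}(1-\rho)^K\Big(\lfloor s/2\rfloor+1-\sum_{\ell=1}^s\ind[\theta_\ell\in X_\ell]\Big).
\end{equation}

It remains to show that $\theta_\ell$ is hard to guess. Let $t_\ell$ be the number of training examples with block $\ell$ and nonzero tag. Let $V_\ell$ be the intersection of their sets $A$, with $V_\ell=G_\ell$ if $t_\ell=0$. The probability of drawing a given set $A$ is $\ind[\theta_\ell\in A]\rho^{|A|-1}(1-\rho)^{M-|A|}$. Hence, given $S$ and the randomness of $\calB$, the coordinate $\theta_\ell$ is uniform on $V_\ell$. Given $t_\ell$, the variable $|V_\ell|-1$ is binomial with parameters $M-1$ and $\rho^{t_\ell}$, and so
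\[
\Ex\left[\frac1{|V_\ell|}\ \Big|\ t_\ell\right]=\frac{1-(1-\rho^{t_\ell})^M}{M\rho^{t_\ell}}\le\frac1{M\rho^{t_\ell}}.
\]
Since $\Ex t_\ell=pm/s$, Markov's inequality gives
\[
\Pr[\theta_\ell\in X_\ell]\le\Pr[t_\ell>t]+\Ex\left[\ind[t_\ell\le t]\frac K{|V_\ell|}\right]\le\frac{pm}{s(t+1)}+\frac K{M\rho^t}.
\]
Take expectations in \eqref{eq:risk}, and fix a $\theta$ whose expected risk is at least the average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Use the adversary $\calU_\infty$, fix $m$, and apply Lemma~\ref{lem:stat} with $p=1$. Let $M\to\infty$, then $t\to\infty$, then $\rho\to0$. This gives $\eps_m(\calB)\ge(\lfloor s/2\rfloor+1)/(2s)$, which exceeds $1/4$ and equals $1/2$ for $s=1$.

For the first consequence, take $s=1$ and $r=\lfloor2^d/(d+2)\rfloor\ge1$. By Lemma~\ref{lem:dims}, the VC dimension is at most $d$. If $\vc(\calB)\le2^d/(4d+8)$, then the integer $4\vc(\calB)$ is at most $r$, as required. For the second, Lemma~\ref{lem:dims} gives $d=O(s\log r)$ and $d^*=\Theta(r)$, so $sr=\Omega(dd^*/\log d^*)$.
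\end{proof}

\subsection{Trading Samples for Capacity}

Let $m(d,u,D,\eps)$ be the least $m$ with the following property: for every class of VC dimension at most $d$ and every adversary with $|\calU|\le u$, some learner $\calB$ has $\vc(\calB)\le D$ and $\eps_m(\calB)\le\eps$. Lemma~\ref{lem:stat} shows that Algorithm~\ref{alg:vote} is nearly optimal for all budgets from linear to exponential in $d$.

\begin{theorem}
\label{thm:tradeoff}
There is a universal constant $C$ such that the following holds. Let $d,u,D\in\bbN$ satisfy $Cd\le D\le2^d/(4d+8)$, let $0<\eps\le1/C$, and put $\kappa=D/d$. Then
\[
\Omega\left(\frac d\eps\Big(1+\frac{\log u}{\kappa\log^3\kappa}\Big)\right)
\ \le\ m(d,u,D,\eps)\ \le\
O\left(\frac d\eps\Big(1+\frac{\log u\,\log\kappa}{\kappa}\Big)\right).
\]
\end{theorem}

\begin{proof}
For the upper bound, apply Theorem~\ref{thm:upper} with an odd $k=\Theta(\kappa/\log\kappa)$ small enough that the capacity is at most $D$. If $C$ is large, we can take $k\ge3$.

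The lower bound $\Omega(d/\eps)$ holds already for $\calU(x)=\{x\}$ \citep{ehkv}. For the other term, let $\nu=\lceil2\log\kappa\rceil$. If $\nu\le d$, take $s=\lfloor d/\nu\rfloor$ and $r=\lceil8\kappa\nu\rceil$. For large $C$ we have $r\le2^\nu/(\nu+2)$. If $\nu>d$, take $s=1$ and $r=4D$, so that $r\le2^d/(d+2)$. In both cases, using Lemma~\ref{lem:dims},
\[
\vc(\calC_{s,r})\le d,\qquad sr/4\ge D,\qquad \frac d{2\nu}\le s\le d,\qquad r=O(\kappa\log\kappa).
\]
Put $\xi=\log u/(2r\log(2K))$. Then $s\xi=\Omega(d\log u/(\kappa\log^3\kappa))$, so it suffices to prove a lower bound of $\Omega(s\xi/\eps)$. If $\xi<2$, this follows from the bound $\Omega(d/\eps)$.

If $\xi\ge2$, apply Lemma~\ref{lem:stat} to $\calU_M$ with
\[
t=\lfloor\xi\rfloor-2,\qquad M=(2K)^{t+2},\qquad\rho=\frac1{2K},\qquad p=32\eps.
\]
By \eqref{eq:size}, $|\calU_M|\le(2K)^{2r\xi}=u$. We have $(1-\rho)^K\ge1/2$ and $K/(M\rho^t)=1/(4K)\le1/8$. If $m\le s(t+1)/(256\eps)$, then also $pm/(s(t+1))\le1/8$. Every learner of capacity at most $D$ then has
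\[
\eps_m\ge\frac p4\left(\frac12-\frac18-\frac18\right)=2\eps.
\]
Since $t+1\ge\xi/3$, it follows that $m(d,u,D,\eps)>s\xi/(768\eps)$.
\end{proof}

\section{Learning with Neural Networks}
\label{sec:networks}

An \emph{architecture} is a fixed feed-forward graph whose units are arranged in $L$ layers. Each unit applies an activation to an affine function of some of the inputs and some units of earlier layers. A hidden activation is either the ReLU $a\mapsto\max(a,0)$ or the threshold $a\mapsto\ind[a\ge0]$. The single output unit returns $+1$ if its affine function is nonnegative, and $-1$ otherwise. The \emph{parameters} are the weights and biases. The networks of an architecture with $W$ parameters form a class of VC dimension $O(WL\log W)$ \citep{bhlm}.

The dual VC dimension of such a class is polynomially bounded, so the growth in capacity cannot be exponential. For constant depth we can identify it up to logarithmic factors.

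\begin{theorem}
\label{thm:networks}
Let $n\ge4$ and $W\ge8n$.
\begin{enumerate}
\item For every architecture with $n$ inputs, $L$ layers and at most $W$ parameters, and every adversary, there is a learner with $\eps_m=O(WL\log W/m)$ whose outputs belong to one architecture with $L+1$ layers and $O(nWL\log W)$ parameters.
\item There are an architecture with $n$ inputs, four layers and at most $W$ parameters, and an adversary on $\bbR^n$, such that every robust learner has capacity $\Omega(nW)$. If its outputs belong to an architecture with $L'$ layers and $W'$ parameters, then $W'L'\log W'=\Omega(nW)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part we bound the dual VC dimension. Fix $k$ networks and partition $\bbR^n$ layer by layer, according to which units have nonnegative pre-activation. On each cell formed by the earlier layers, the at most $kW$ pre-activations of the next layer are affine in the input. They split the cell into at most $\sum_{i\le n}\binom{kW}{i}\le(kW+1)^n$ parts. So the $k$ networks have at most $(kW+1)^{nL}$ joint output patterns. Since $n,L\le W$, the inequality $2^k\le(kW+1)^{nL}$ forces $k=O(nL\log W)$. Now apply the second part of Theorem~\ref{thm:upper}. The vote is computed by parallel copies of the architecture, with threshold units as their outputs, followed by one more unit.

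For the second part, let $s=\lfloor W/6\rfloor$ and $r=\lfloor n/2\rfloor-1$. Encode an instance $(\ell,w,\tau)$ as
\[
(\ell,\tau,w_1,\dots,w_{2t},0,\dots,0)\in\bbR^n,
\]
and write $w_j=0$ for $2t<j\le2r$. We compute $c_\theta$ in four layers. The first has the units $\max(\ell-i+1,0)$ for $i\in[s]$. Their values on $\ell\in[s]$ form a triangular matrix with unit diagonal, so a single ReLU in the second layer can output $\theta_\ell$. The third layer computes $\ind[\theta_\ell\ge w_{2i-1}]$ and $\ind[\theta_\ell\ge w_{2i}+1]$ for $i\in[r]$. The output is the sign of
\[
\sum_{i=1}^r\big(\ind[\theta_\ell\ge w_{2i-1}]-\ind[\theta_\ell\ge w_{2i}+1]\big)-\frac12.
\]
The padded terms vanish because $\theta_\ell\ge1$, so the output is $\chi_w(\theta_\ell)$. The number of parameters is $2s+(s+1)+6r+(2r+1)\le W$.

Use $\calU_\infty$ on encoded instances and $\calU(x)=\{x\}$ elsewhere. Restricting a robust learner for this architecture to encoded instances gives a robust learner for $\calC_{s,r}$ of no larger capacity. By Theorem~\ref{thm:lower}, the capacity exceeds $sr/4=\Omega(nW)$. The last statement follows from the bound of \citet{bhlm}.
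\end{proof}

\section{Discussion}

A model that is large enough to represent a robust predictor can be far too small to learn one. In the worst case the missing factor is essentially the dual VC dimension, and majority votes supply it almost optimally. Since Theorem~\ref{thm:lower} constrains only the final output, it also applies to procedures that train a large model and then distill it into a small one. Several questions remain.

\medskip\noindent\textbf{Norm Balls}\quad
Our adversary is combinatorial, and Ramsey's theorem produces instances with very large coordinates. Is exponential capacity also needed for some VC class when $\calU(x)$ is a full $\ell_\infty$ or $\ell_2$ ball? Does the lower bound of Theorem~\ref{thm:networks} hold for inputs with polynomially many bits?

\medskip\noindent\textbf{Randomly Chosen Models}\quad
Capacity counts outputs over all random seeds, which covers random initialization of a fixed architecture. One could instead draw the model class at random before seeing the data, as with random features, and charge only for the class that is drawn. Our proof does not address that measure.

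\medskip\noindent\textbf{Label Noise}\quad
The lower bounds apply to agnostic learners as well. We do not know the agnostic counterpart of Theorem~\ref{thm:tradeoff}, and in particular whether the capacity must grow as the excess risk tends to zero.

\section*{Broader Impact}
This work is theoretical. Its lower bounds are worst-case statements, and should not be read as estimates of the model size needed on any particular data set.

\appendix
\section{Appendix}
\label{sec:appendix}

\begin{proof}[Proof of Lemma~\ref{lem:loo}]
Renumber the examples so that $q_1\ge\dots\ge q_n$. The probability defining $q_i$ takes finitely many values, so some set $V_i$ attains the maximum. Fix $b$ with $d\le b\le n$. For a uniformly random $J\subseteq[n]$, let
\[
E_J=\{i\le b:\ h_J(z)\ne y_i\text{ for some }z\in V_i\}.
\]
This set is disjoint from $J$. Each $i\le b$ belongs to it with probability $q_i/2$, so $\Ex|E_J|\ge bq_b/2$.

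The set $E_J$ is determined by the values of $h_J$ on at most $bv$ points, so it has at most $(ebv/d)^d$ possible values. For each value $E$, we have $\Pr[E_J=E]\le\Pr[J\cap E=\emptyset]=2^{-|E|}$. Therefore $\Ex2^{|E_J|}\le(ebv/d)^d$, and Jensen's inequality gives
\[
q_b\le\frac{2d}b\log\frac{ebv}d.
\]
Let $\lambda=\log(ev)\ge1$. If $b=xd\lambda$ with $x\ge1$, then $\log(ebv/d)=\lambda+\log\lambda+\log x\le\lambda(2+\log x)$. So $q_b\le\psi(x)$, where $\psi(x)=2(2+\log x)/x$. The function $\psi$ is decreasing and square-integrable on $[1,\infty)$. Bounding the first $\lceil d\lambda\rceil$ terms by one, we obtain
\[
\sum_{i=1}^nq_i^2\le\lceil d\lambda\rceil+d\lambda\int_1^\infty\psi(x)^2\,dx=O(d\log(2v)).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dims}]
Take $\nu+1$ instances in one block $\ell$. As $\theta_\ell$ increases, each of their labels changes at most $2r$ times. So the number of patterns is at most
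\[
2r(\nu+1)+1<2r(\nu+2)\le2^{\nu+1}.
\]
A shattered set therefore has at most $\nu$ instances in each block, and $\vc(\calC_{s,r})\le s\nu$. The condition on $\nu$ holds for some $\nu=O(\log(2r))$.

For the dual dimension, take $k$ concepts and a block $\ell$, and sort the concepts by $\theta_\ell$. Those that label a given instance of this block positively form at most $r$ runs of consecutive concepts. The runs are specified by at most $2r$ of the $k+1$ boundary positions. Hence, if the $k$ concepts realize all joint patterns,
\[
2^k\le s\sum_{i\le2r}\binom{k+1}i\le s\,4^{2r}\sum_{i=0}^{k+1}\binom{k+1}i4^{-i}=s\,16^r(5/4)^{k+1}.
\]
This gives $k=O(r+\log s)$. Conversely, take $r$ concepts with $\theta_1=2,4,\dots,2r$. Every pattern on them is realized by an instance of block $1$ whose intervals are a subfamily of $[2i,2i+1]$, $i\in[r]$. So $\vc^*(\calC_{s,r})\ge r$.
\end{proof}

\end{document}
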